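\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand\E{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\Var{\mathrm{Var}}
\newcommand\Cov{\mathrm{Cov}}
\newcommand\IMSE{\mathrm{IMSE}}
\newcommand\diag{\mathrm{diag}}
\newcommand\Rk{\mathcal R}
\title{The exact minimax risk in nonparametric regression with correlated observations on a common grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:} We estimate a regression function from $m$ independent units observed at the same $n+1$ equidistant points. The loss is the integrated squared error, and the function lies in a Sobolev ellipsoid of order $r>1$ and radius $L$; for $r=2$ this is the class $\int (g'')^2\le L^2$. We construct a one-parameter family of estimators which takes aliasing into account and does not involve the autocovariance. For Wiener errors it contains a minimax linear estimator for every $m$ and $n$. For Gaussian errors satisfying Sacks--Ylvisaker conditions we find the minimax risk among all estimators, with its exact second-order term, as $m,n\to\infty$ at any relative rate. This risk can be attained without knowing the autocovariance. Below a critical value of $n/m^{1/(2r-1)}$ the optimal estimator has no tuning parameter. With additional measurement errors, and under a density condition on the reproducing kernel Hilbert space, we obtain the exact constant at the phase transition of Cai and Yuan. Finally, for Wiener errors and for independent Gaussian errors, we prove that sharp adaptation to $L$ is impossible just above the critical sampling frequency.

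\section{Introduction}

In a growth study, a number of individuals are measured at the same dates and one wishes to recover their average curve. Measurements on one individual are correlated, while different individuals are independent. This leads to the model
\begin{equation}\label{model}
Y_j(t_i)=g(t_i)+\varepsilon_j(t_i),\qquad t_i=i/n,\quad i=0,\dots,n,\quad j=1,\dots,m,
\end{equation}
where $n\ge2$ and the $\varepsilon_j$ are independent copies of a centered process $\varepsilon$ with autocovariance $R$.

Hart and Wehrly (1986) \cite{HW} studied the Gasser--M\"uller estimator in this model for stationary errors. Nonstationary errors were treated by Ferreira et al. (1997) \cite{Fer} and by Benhenni and Rachdi (2007) \cite{BR}. When $n$ is large, the Integrated Mean Squared Error (IMSE) has the leading term $m^{-1}\int R(t,t)\,dt$ whatever the kernel, and smoothing lowers it by a term of order $m^{-4/3}$. Estimators must therefore be compared at the second order. Benelmadani, Benhenni and Louhichi (2018) \cite{BBL} used the inverse autocovariance matrix to build a projection estimator, and showed that its variance is asymptotically smaller than that of the Gasser--M\"uller estimator with the same kernel and bandwidth. This comparison raises two questions. What is the smallest risk that any estimator can guarantee? And is it necessary to know $R$ in order to reach it?

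The known minimax results for a common design concern rates. In the presence of measurement errors, Cai and Yuan (2011) \cite{CY} proved that the rate for smoothness $r$ is $m^{-1}+n^{-2r}$, and that spline interpolation attains it. Berger et al. (2023) \cite{BHH} obtained the rates in supremum norm. Rates cannot separate the estimators above, or show whether smoothing is useful.

Exact constants go back to Pinsker (1980) \cite{Pin}. For independent errors, Speckman (1985) \cite{Spe} found the minimax linear estimator when the loss is measured at the design points, and Nussbaum (1985) \cite{Nus} obtained Pinsker's constant for the integrated loss. Second-order constants of this type were introduced by Golubev and Levit (1996) \cite{GL} for distribution functions. Aliasing, that is, the coincidence of different frequencies on the grid, plays no role in these constants. In Model \eqref{model} the noise level $m^{-1/2}$ is unrelated to $n$. The useful frequencies may then reach the Nyquist frequency, and aliasing changes both the constant and the optimal estimator.

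We answer the two questions for equidistant designs and Sobolev ellipsoids. The main step is the solution of the minimax linear problem within one class of aliased frequencies (Lemma \ref{fibre}). The resulting family of filters does not depend on the noise. For Gaussian errors under Sacks--Ylvisaker conditions, we deduce that the minimax risk depends on $R$, up to the second order, only through $\int R(t,t)\,dt$ and the integral of the jump function. Knowing $R$ brings no gain at this order. Knowing the radius of the ellipsoid can bring a gain. This contrasts with the white noise model, where Efromovich and Pinsker (1984) \cite{EP} showed that the radius is not needed. Our lower bounds follow Pinsker's method of Gaussian priors, and use the classical duality between minimax and Bayes linear estimation; see Pilz (1986) \cite{Pilz}. Non-equidistant designs are not treated.

Section \ref{sec2} constructs the estimator. Section \ref{sec3} evaluates its bias and variance and gives the minimax risk, without and with measurement errors. Section \ref{sec4} compares it with the projection estimator and deals with unknown $R$ and unknown radius. The proofs are in Section \ref{sec5}, and a lemma on Gaussian priors is in the Appendix.

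\section{Construction of the estimator}\label{sec2}

We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $|\cdot|$ for that of $\ell^2$. The notation $A\lesssim B$ means $A\le cB$, where $c$ depends only on $r$, $L$ and the covariance of the errors. Let $\overline Y=m^{-1}\sum_jY_j$.

\subsection{The class of regression functions}

Put $\phi_l(t)=\sqrt2\sin(\pi lt)$ for $l\in\mathbb Z$. For a function $h$, let $\ell_h(t)=h(0)(1-t)+h(1)t$ be its chord. Fix a real number $r>1$. For continuous $g$ define $g_l=\langle g-\ell_g,\phi_l\rangle$ and
\[
|g|_r^2=\sum_{l\ge1}(\pi l)^{2r}g_l^2,\qquad \Theta(L)=\{g:|g|_r\le L\},\quad L>0.
\]
For $r=2$, integration by parts shows that $\Theta(L)$ is the usual class $\{\int(g'')^2\le L^2\}$, with no boundary condition. For $r>5/2$ the class imposes boundary conditions, beginning with $g''(0)=g''(1)=0$. The minimax risk is
\[
\Rk(L)=\inf_{\hat g}\sup_{g\in\Theta(L)}\IMSE(\hat g,g),\qquad \IMSE(\hat g,g)=\E\|\hat g-g\|^2,
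\]
where the infimum is over all estimators. These may depend on $R$, $r$ and $L$.

For $1\le k<n$, define the discrete coefficients
\[
y_k(h)=\frac1n\sum_{i=1}^{n-1}(h-\ell_h)(t_i)\phi_k(t_i).
\]
The functions $\phi_{k+2np}$, $p\in\mathbb Z$, coincide on the grid, and the functions $\phi_{np}$, $p\ge1$, vanish on it. Together they form an orthonormal basis of $L^2[0,1]$, and
\begin{equation}\label{alias}
y_k(g)=\sum_{p\in\mathbb Z}g_{k+2np}\qquad\text{for } g\in\Theta(L).
\end{equation}

\subsection{The estimator}

The estimator depends on a real cut-off $N\in[1,n]$. We use the variables $x=k/N$ and $\nu=N/n$. For $0<x<1$ and $0\le\nu\le1$, put
\[
a_p=|x+2p/\nu|^{2r},\qquad G(z)=\sum_{p\in\mathbb Z}\frac1{z-a_p},\qquad F=1/G,
\]
where only $a_0=x^{2r}$ is kept if $\nu=0$, and $F(a_0)=0$. Define
\begin{equation}\label{defv}
v(x,\nu)=\max_{a_0\le z\le1}\frac{1-z}{z}F(z).
\end{equation}
Let $b=b(x,\nu)$ be the maximizer, and set
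\[
q=F(b),\qquad \gamma_p=\frac{F(b)}{b-a_p},\qquad s=(1-b)\gamma .
\]
For $x\ge1$ we set $b=1$, $s=0$ and $v=q=0$.

\begin{lemma}\label{fibre}
Let $0<x<1$ and $0\le\nu\le1$.
\begin{itemize}
\item[(i)] $G$ is positive on $]a_0,1]$. The maximizer $b$ is unique, lies in $]a_0,1[$, and is continuous in $(x,\nu)$, as are $v$ and $q$. Moreover
\[
\sum_p\gamma_p=1,\quad \sum_pa_p\gamma_p^2=b^2|\gamma|^2,\quad v=|s|^2,\quad q=b(1-b)|\gamma|^2 .
\]
\item[(ii)] If $\sum_pa_p\theta_p^2<\infty$, then $\big|\theta-s\sum_p\theta_p\big|^2\le\sum_pa_p\theta_p^2$.
\item[(iii)] With $\mathbf 1_0$ the unit vector at $p=0$,
\[
x^r\le b\lesssim x^r,\quad x^r(1-x^r)\le q\lesssim b,\quad 0\le1-v\le2x^r,\quad |s-\mathbf 1_0|\le x^r .
\]
\end{itemize}
In addition, for real $0<k<n$, $v(k/N,N/n)$ is a convex $C^1$ function of $\lambda=N^{-2r}\in[n^{-2r},\infty[$, and
\begin{equation}\label{envelope}
\lambda\,\partial_\lambda v=-q .
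\end{equation}
\end{lemma}

We write $b_k,v_k,q_k,\gamma_{k,p}$ for the values at $(k/N,N/n)$, and $\tau_k=\sqrt{(1-b_k)/b_k}$.

\begin{definition}
For $k<N$ let $\chi_k=\sum_p\gamma_{k,p}\phi_{k+2np}$. The estimator with cut-off $N$ is
\[
\hat g_N=S_N\overline Y,\qquad\text{where}\quad S_Nh=\ell_h+\sum_{1\le k<N}(1-b_k)\,y_k(h)\,\chi_k .
\]
\end{definition}

\begin{remark}
The functions $\chi_k$ are orthogonal, and $\chi_k=\phi_k$ on the grid. For $\nu=0$ we have $b=x^r$, which gives Pinsker's weights. For $\nu>0$ every alias $p\ne0$ receives a negative weight $\gamma_p$.
\end{remark}

\subsection{Assumptions and comments}

\begin{itemize}
\item[(A)] $R$ is continuous on $[0,1]^2$ and is of class $C^2$ on each of the closed triangles $\{s\le t\}$ and $\{s\ge t\}$.
\item[(B)] The jump function $\alpha(t)=R^{(0,1)}(t,t^-)-R^{(0,1)}(t,t^+)$ has a positive infimum $\alpha_0$.
\end{itemize}
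These are conditions of the type introduced by Sacks and Ylvisaker (1966) \cite{SY}. They hold for the Wiener and Ornstein--Uhlenbeck processes, and require neither stationarity nor the Markov property. Assumption (C) of \cite{BBL} is not needed. We put
\[
\overline R=\int_0^1R(t,t)\,dt,\qquad \overline\alpha=\int_0^1\alpha(t)\,dt .
\]

\section{Minimax results}\label{sec3}

\subsection{Evaluation of the bias}

\begin{proposition}\label{bias}
For every $N\in[1,n]$ and $g\in\Theta(L)$, $\ \|\E\hat g_N-g\|^2\le L^2(\pi N)^{-2r}$.
\end{proposition}

\subsection{Evaluation of the variance}

Let $d_k=(2n\sin\frac{\pi k}{2n})^{-1}$, so that $(\pi k)^{-1}\le d_k\le(2k)^{-1}$. Put $\xi_k=y_k(\varepsilon)/d_k$, and let $C$ be the covariance matrix of $(\xi_k)_{1\le k<n}$. For the standard Wiener process, $C=I$.

\begin{lemma}\label{cov}
Suppose that (A) and (B) hold.
\begin{itemize}
\item[(i)] $C=C^0+C^1$, where $\|C^0\|_{\rm op}\lesssim1$, $|C^0_{kl}|\lesssim|k-l|^{-1}$ for $k\ne l$, and $\sum_{k,l}(C^1_{kl})^2\lesssim1$. Also $\sum_k(C_{kk}-\overline\alpha)^2\lesssim1$.
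\item[(ii)] $\sum_ll^2C_{kl}^2\lesssim k^2$, and $\sum_ll^2\Cov(\varepsilon(t),\xi_l)^2\lesssim1$ for $t\in\{0,1\}$.
\item[(iii)] There are $k_0$ and $M$ such that $C+M\Pi\succeq\frac12\alpha_0I$ for all large $n$, where $\Pi$ is the projection on the first $k_0$ coordinates.
\end{itemize}
\end{lemma}

Put $w(x,\nu)=\nu^2/(4\sin^2\frac{\pi\nu x}2)$ and $w(x,0)=(\pi x)^{-2}$. Define
\[
\Psi(\nu)=\int_0^{1/\nu}(1-v(x,\nu))\,w(x,\nu)\,dx,\qquad
\Phi(\nu)=\int_0^1q(x,\nu)\,w(x,\nu)\,dx .
\]
By Lemma \ref{fibre} and dominated convergence, these functions are continuous and positive on $[0,1]$. They depend only on $r$.

\begin{proposition}\label{variance}
Suppose that (A) and (B) hold. Then
\[
m\,\E\|\hat g_N-\E\hat g_N\|^2=\overline R-\frac{\overline\alpha}N\Psi(N/n)+o(1/N)
\]
as $N\to\infty$, uniformly in $n\ge N$. The remainder is $O(1/N)$ for all $N\in[1,n]$.
\end{proposition}

\subsection{Minimax IMSE and optimal cut-off}

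We begin with a finite sample result.

\begin{theorem}\label{linear}
Suppose that $y_1(\varepsilon),\dots,y_{n-1}(\varepsilon)$ are uncorrelated with each other and with $\varepsilon(0)$ and $\varepsilon(1)$, as is the case for the Wiener process. Then, for all $m\ge1$ and $n\ge2$, the minimax risk over $\Theta(L)$ among estimators linear in $\overline Y$ equals
\[
\frac1m\E\|\ell_\varepsilon\|^2+\min_{1\le N\le n}\Big\{\frac{L^2}{(\pi N)^{2r}}+\frac1m\sum_{k<N}v_k\Var\,y_k(\varepsilon)\Big\}.
\]
It is attained by $\hat g_N$ for any minimizing $N$.
\end{theorem}

The next theorem is the main result. Let
\begin{equation}\label{crit}
\Lambda(N)=\frac{L^2}{(\pi N)^{2r}}-\frac{\overline\alpha}{mN}\Psi(N/n),
\end{equation}
and let $N^*$ be the largest minimizer of $\Lambda$ on $[1,n]$.

\begin{theorem}\label{main}
Suppose that $\varepsilon$ is Gaussian and that (A) and (B) hold. As $m,n\to\infty$, at any relative rate, $N^*\asymp\min(n,m^{1/(2r-1)})$ and
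\begin{equation}\label{mainformula}
\Rk(L)=\frac{\overline R}m+\min_{1\le N\le n}\Lambda(N)+o\Big(\frac1{mN^*}\Big).
\end{equation}
The maximal risk of $\hat g_{N^*}$ is at most the right side of \eqref{mainformula}, even if $\varepsilon$ is not Gaussian.
\end{theorem}

\begin{corollary}\label{phases}
Suppose that the assumptions of Theorem \ref{main} hold.
\begin{itemize}
\item[(i)] $N^*=n$ if and only if $mL^2\ge\pi^{2r}\,\overline\alpha\,\Phi(1)\,n^{2r-1}$. In this range
\[
\Rk(L)=\frac{\overline R}m+\frac{L^2}{(\pi n)^{2r}}-\frac{\overline\alpha\,\Psi(1)+o(1)}{mn},
\]
and this risk is attained by $\hat g_n$, whose weights depend on none of $m$, $L$ and $R$.
\item[(ii)] If $n/m^{1/(2r-1)}\to\infty$, then
\[
\Rk(L)=\frac{\overline R}m-\frac{2r-1+o(1)}{L^{2/(2r-1)}}\Big(\frac{r\,\overline\alpha}{\pi(r-1)(2r-1)\,m}\Big)^{2r/(2r-1)} .
\]
\end{itemize}
\end{corollary}

\begin{remark}
Part (ii) is the regime without aliasing, and is analogous to the result of \cite{GL}. In part (i), the least favourable functions spend their remaining smoothness budget on $\phi_n$, which is invisible on the grid. The estimator $\hat g_n$ does not interpolate the data, however small the noise, since $b_k\ge(k/n)^r$.
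\end{remark}

\subsection{Measurement errors}

Consider now the model of \cite{CY}, with a fixed autocovariance:
\begin{equation}\label{model2}
Y_j(t_i)=g(t_i)+\varepsilon_j(t_i)+\sigma\zeta_{ij},\qquad\sigma>0 .
\end{equation}
The $\zeta_{ij}$ are independent standard normal variables, independent of the $\varepsilon_j$. Aliasing now affects the leading term.

\begin{theorem}\label{nugget}
In Model \eqref{model2}, let $\varepsilon$ be Gaussian with a continuous autocovariance $R$. Suppose that the elements $h$ of the reproducing kernel Hilbert space of $R$ with $|h|_r<\infty$ are dense in that space. If $m\to\infty$ and $n/m^{1/(2r)}\to\kappa\in\,]0,\infty[$, then
\[
m\,\Rk(L)\longrightarrow\overline R+\min_{0<\nu\le1}\Big\{\frac{L^2}{(\pi\kappa\nu)^{2r}}+\sigma^2\nu\int_0^1v(x,\nu)\,dx\Big\}.
\]
The limit is attained by $\hat g_{\nu n}$ for a minimizing $\nu$. The value $\nu=1$ is a minimizer if and only if $L^2\ge\sigma^2(\pi\kappa)^{2r}\int_0^1q(x,1)\,dx$.
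\end{theorem}

For $r\le2$ the density condition holds whenever $R$ is stationary or satisfies (A). Indeed, the functions $\int R(s,\cdot)\varphi(s)\,ds$ with $\varphi\in C_c^\infty(]0,1[)$ are dense, and in both cases they are of class $C^2$.

\section{Comparison with the projection estimator, and adaptation}\label{sec4}

Take $r=2$ and $n/m^{1/3}\to\infty$. By Corollary \ref{phases}, the best guaranteed reduction of $\overline R/m$ is asymptotic to $3L^{-2/3}(2\overline\alpha/(3\pi m))^{4/3}$. For the projection and Gasser--M\"uller estimators, the expansions in \cite{BBL} contain the terms $\frac14B_K^2h^4\int(g'')^2-\frac12C_K\overline\alpha h/m$. For an even nonnegative kernel $K$, we have $B_K=\E U^2$ and $C_K=\E|U-U'|$, where $U,U'$ are independent with density $K$. If $\int(g'')^2=L^2$, minimizing these terms in $h$ gives the fraction $(3\pi C_K/(8\sqrt{2B_K}))^{4/3}$ of the best reduction. The classical inequality $C_K\le2\sqrt{B_K/3}$ for Gini's mean difference shows that this fraction is below $0.95$.

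The projection estimator requires $R$. The next theorem shows that the whole reduction is available without it, for every relative rate of $m$ and $n$. Write $\Delta_ih=h(t_i)-h(t_{i-1})$ and
\[
\hat\alpha=\frac1{m-1}\sum_{j=1}^m\sum_{i=1}^n(\Delta_iY_j-\Delta_i\overline Y)^2 .
\]
Define $\hat N$ in the same way as $N^*$, with $\hat\alpha$ in place of $\overline\alpha$.

\begin{theorem}\label{unknownR}
The estimator $\hat g_{\hat N}$ depends only on the data, $r$ and $L$. For every Gaussian error process satisfying (A) and (B), as $m,n\to\infty$ in Model \eqref{model},
\[
\sup_{g\in\Theta(L)}\IMSE(\hat g_{\hat N},g)=\Rk(L)+o\Big(\frac1{mN^*}\Big).
\]
\end{theorem}

One might hope to remove the dependence on $L$ as well, for instance by cross-validation. Near the transition no method can do so. We consider two settings, with $m\to\infty$ and $0<\kappa<\infty$.
\begin{itemize}
\item[(a)] Model \eqref{model} with standard Wiener errors and $n/m^{1/(2r-1)}\to\kappa$. Put $\varrho_m=1/(mn)$ and $L_c^2=\pi^{2r}\kappa^{2r-1}\Phi(1)$.
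\item[(b)] Model \eqref{model2} with $R=0$, $\sigma=1$ and $n/m^{1/(2r)}\to\kappa$. Put $\varrho_m=1/m$ and $L_c^2=(\pi\kappa)^{2r}\int_0^1q(x,1)\,dx$.
\end{itemize}

\begin{theorem}\label{unknownL}
In each of the settings (a) and (b) there is $L_1<L_c$ with the following property. If $L_1<L<L_c$, and $L'\ne L$ is close enough to $L$, then
\[
\liminf_{m\to\infty}\ \varrho_m^{-1}\inf_{\hat g}\max_{L''\in\{L,L'\}}\Big(\sup_{g\in\Theta(L'')}\IMSE(\hat g,g)-\Rk(L'')\Big)>0 .
\]
\end{theorem}

In setting (b), $\varrho_m$ is the order of the minimax risk itself. Thus even the leading constant cannot be attained adaptively.

\section{Proofs}\label{sec5}

Put $\rho=\min(r,2)>1$ and $f_k=k^{-2}\min(1,(k/N)^\rho)$. Then
\begin{equation}\label{fk}
\max_kf_k\le N^{-\rho},\qquad\sum_kf_k\lesssim N^{-1},\qquad\Big(\sum_kf_k^2\Big)^{1/2}\lesssim N^{-(1+\rho)/2}.
\end{equation}
For Gaussian errors, the residuals $Y_j-\overline Y$ are independent of $\overline Y$ and their law does not depend on $g$. They can therefore be ignored in Bayes risks.

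\subsection{Proof of Lemma \ref{fibre}.}

Let $T(y)=(1-y^r)^{-1}-(r(1-y))^{-1}$, with $T(1)=(r-1)/(2r)$. This function is continuous on $[0,\infty[$ and is $O(1/y)$ at infinity. It is positive, by strict convexity of $y^r$. The sum
\[
\sum_p\frac1{1-(x+2p)^2}=\frac12\sum_p\Big(\frac1{x+2p+1}-\frac1{x+2p-1}\Big)
\]
telescopes to zero. Hence, with $c_0=\min_{[0,1]}T\in\,]0,1[$,
\begin{equation}\label{G1}
c_0\le G(1)=\sum_pT((x+2p)^2)\lesssim1\qquad\text{for }\nu=1 .
\end{equation}
For $p\ne0$, $a_p$ exceeds $1$ and increases when $\nu$ decreases. So $G(1)\ge c_0$ for all $\nu$. The terms of $G$ with $p\ne0$ are negative and decreasing in $z\le1$. Therefore
\begin{equation}\label{Gbounds}
\frac1{z-a_0}\ge G(z)\ge\frac1{z-a_0}-\frac1{1-a_0}+c_0\ge\frac{1-z}z+c_0,\qquad a_0<z\le1 .
\end{equation}
The function in \eqref{defv} is thus continuous, positive inside the interval and zero at its ends. Any maximizer $b$ is interior and satisfies $F(b)=b(1-b)F'(b)$. From the definition of $\gamma$,
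\[
\sum_p\gamma_p=1,\qquad|\gamma|^2=F'(b),\qquad\sum_p(b-a_p)\gamma_p^2=F(b).
\]
The identities in (i) follow.

For (ii), write $\theta=y\gamma+e$, where $y=\sum_p\theta_p$ and $\sum_pe_p=0$. Then $\theta-ys=by\gamma+e$, and $\sum_p(b-a_p)\gamma_pe_p=F(b)\sum_pe_p=0$. Expanding the squares gives
\[
\sum_pa_p\theta_p^2-|\theta-ys|^2=\sum_p(a_p-1)e_p^2 .
\]
The right side is nonnegative. Indeed, the Cauchy--Schwarz inequality and $G(1)>0$ give
\[
e_0^2=\Big(\sum_{p\ne0}e_p\Big)^2\le\sum_{p\ne0}\frac1{a_p-1}\sum_{p\ne0}(a_p-1)e_p^2\le\frac1{1-a_0}\sum_{p\ne0}(a_p-1)e_p^2 .
\]

Suppose that $b'$ is another maximizer, with vector $s'$. Applying (ii) for $s'$ to $\theta=\gamma$ gives $|\gamma-s'|\le b|\gamma|$, while $|s'|=\sqrt v=(1-b)|\gamma|$. This forces $s'=s$, and summing the coordinates gives $b'=b$. Continuity follows from uniqueness and the joint continuity of $F$ in $(z,x,\nu)$.

For (iii), taking $\theta=\mathbf 1_0$ in (ii) gives the last inequality. From $b^2|\gamma|^2\ge a_0|\gamma|^2$ we get $b\ge x^r$. The first inequality of \eqref{Gbounds}, at $z=x^r$, gives $v\ge(1-x^r)^2$. Hence $q=vb/(1-b)\ge x^r(1-x^r)$. The last inequality of \eqref{Gbounds} gives $q\le b/(1-b+c_0b)$. Thus $q\le b/c_0$ and $c_0b\le1-v\le2x^r$.

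Finally, let $1/\tilde F(z)=\sum_p(z-|k+2np|^{2r})^{-1}$. By scaling and \eqref{Gbounds} for $\nu=1$, $\tilde F$ is continuous on $[k^{2r},n^{2r}]$ and positive except at $k^{2r}$. For all $N\le n$, including $N\le k$,
\[
v(k/N,N/n)=\max_{k^{2r}\le z\le n^{2r}}(z^{-1}-\lambda)\tilde F(z),
\]
and the maximizer is unique. Such a maximum of affine functions of $\lambda$ is convex and $C^1$. Its derivative is $-\tilde F(z)$ at the maximizer, that is, $-q/\lambda$. $\Box$

\subsection{Proof of Proposition \ref{bias}.}

For $k<N$, apply \eqref{alias} and Lemma \ref{fibre}(ii) to $\theta_p=g_{k+2np}$, noting that $a_p=|(k+2np)/N|^{2r}$. All the remaining frequencies are at least $N$ in absolute value. Hence $\|S_Ng-g\|^2\le\sum_{l\ge1}(l/N)^{2r}g_l^2$. $\Box$

\subsection{Proof of Lemma \ref{cov}.}

Let $c_k$ be the step function equal to $\sqrt2\cos(\pi k(i-\frac12)/n)$ on $I_i=\,]t_{i-1},t_i]$, for $1\le k<n$. Together with the constant $1$, these functions are orthonormal. Summation by parts gives $\xi_k=\sum_ic_k(t_i)\Delta_i\varepsilon$. By (A),
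\begin{equation}\label{incr}
\Cov(\Delta_i\varepsilon,\Delta_j\varepsilon)=1_{\{i=j\}}\int_{I_i}\alpha+\iint_{I_i\times I_j}R^{(1,1)} .
\end{equation}
So we take $C^0_{kl}=\int\alpha c_kc_l$ and $C^1_{kl}=\iint R^{(1,1)}(s,t)c_k(s)c_l(t)\,ds\,dt$.

(i) Clearly $\alpha_0I\preceq C^0\preceq(\sup\alpha)I$, and Bessel's inequality bounds $C^1$. Next, $C^0_{kl}=A_{|k-l|}+A_{k+l}$, where $A_j=\sum_i\cos(\pi j(i-\frac12)/n)\int_{I_i}\alpha$ and $A_0=\overline\alpha$. Since $\alpha$ is Lipschitz, summation by parts gives $|A_j|\lesssim1/\min(j,2n-j)$ for $0<j<2n$. As $\min(k+l,2n-k-l)\ge|k-l|$, the other claims follow.

(ii) Let $X$ be a random variable and $h(t)=\Cov(X,\varepsilon(t))$, so that $\Cov(X,\xi_l)=y_l(h)/d_l$. The discrete sine coefficients of $n^2(\Delta_{i+1}h-\Delta_ih)$, $1\le i<n$, are $-y_l(h)/d_l^2$. Parseval's identity gives
\[
\sum_ll^2\Cov(X,\xi_l)^2\le\max_{1\le i<n}\big|n^2(\Delta_{i+1}h-\Delta_ih)\big|^2 .
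\]
For $X=\varepsilon(t_j)$, (A) gives $|n^2(\Delta_{i+1}h-\Delta_ih)|\lesssim1+n1_{\{i=j\}}$. This settles the cases $j=0$ and $j=n$. The variable $\xi_k$ is a combination of the $\varepsilon(t_j)$, with coefficients $O(1)$ at the two ends and $O(k/n)$ elsewhere. For $X=\xi_k$ the right side is therefore $O(k^2)$.

(iii) For fixed $k$, $c_k\to\sqrt2\cos(\pi k\,\cdot)$ in $L^2$. We apply to $R^{(1,1)}$ Parseval's identity in the cosine basis and Bessel's inequality for the step functions. This yields $k_0$ such that $\sum_{\max(k,l)>k_0}(C^1_{kl})^2\le\alpha_0^2/4$ for large $n$. It suffices to take $M=\sup_n\|C^1\|_{\rm op}$. $\Box$

\subsection{Proof of Proposition \ref{variance}.}

The left side equals $\E\|S_N\varepsilon\|^2$. Let $\langle\cdot,\cdot\rangle_n$ be the inner product given by the trapezoidal rule on the grid. The functions $\phi_1,\dots,\phi_{n-1}$ are orthonormal for it. Put $\psi_k=(1-b_k)\chi_k$ for $k<N$ and $\psi_k=0$ otherwise, so that $\|\psi_k\|^2=v_k$. Expanding both squared norms, we obtain for any $h$
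\begin{align}\label{identity}
\|S_Nh\|^2={}&\|h\|_n^2-\sum_{k<n}(1-v_k)y_k(h)^2+2\sum_{k<n}u_k\,y_k(h)\big(h(0)-(-1)^kh(1)\big)\nonumber\\
&+O(n^{-2})\big(h(0)^2+h(1)^2\big),
\end{align}
where $u_k=\langle1-t,\psi_k\rangle-\langle1-t,\phi_k\rangle_n$. We have
\[
\langle1-t,\phi_l\rangle=\frac{\sqrt2}{\pi l},\qquad
\langle1-t,\phi_k\rangle_n=\frac{\sqrt2}{2n}\cot\frac{\pi k}{2n}=\frac{\sqrt2}{\pi k}+O\Big(\frac k{n^2}\Big).
\]
Also $|\langle1-t,\psi_k-\phi_k\rangle|\lesssim k^{-1}\min(1,(k/N)^r)$, by Lemma \ref{fibre}(iii) and the Cauchy--Schwarz inequality in $p$. Hence $|u_k|\lesssim kf_k$.

Now take $h=\varepsilon$ and expectations. Since $R(t,t)$ is of class $C^2$, $\E\|\varepsilon\|_n^2=\overline R+O(n^{-2})$. Since $\|C\|_{\rm op}\lesssim1$, the second sum in \eqref{identity} has expectation $O((\sum f_k^2)^{1/2})$. The first sum has expectation $\sum(1-v_k)d_k^2C_{kk}$, with $(1-v_k)d_k^2\lesssim f_k$. By Lemma \ref{cov}(i), replacing $C_{kk}$ by $\overline\alpha$ again costs $O((\sum f_k^2)^{1/2})$. These errors are $o(1/N)$ by \eqref{fk}.

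Finally, $d_k^2=N^{-2}w(k/N,\nu)$, so $N\sum_{k<n}(1-v_k)d_k^2$ is a Riemann sum for $\Psi(\nu)$. The integrand is $O(\min(x^{r-2},x^{-2}))$ and is jointly continuous away from $x=0$ and $x=1$. The Riemann sums are therefore bounded and converge uniformly in $\nu$. $\Box$

\subsection{Proof of Theorem \ref{linear}.}

The upper bound follows from Proposition \ref{bias} and the orthogonality of the $\psi_k$. Let $N$ be a minimizer and $\sigma_k^2=\Var\,y_k(\varepsilon)/m$. By \eqref{envelope}, the derivative of the criterion with respect to $\log\lambda$ is $L^2(\pi N)^{-2r}-\sum_k\sigma_k^2q_k$. This derivative is positive at the cut-off $1$, so $N>1$. At the minimizer it is therefore a number $\beta^2\ge0$, which vanishes unless $N=n$.

Take independent uniform signs $\varsigma_k$, and put
\[
g=\sum_{k<N}\varsigma_k\sigma_k\tau_k\chi_k+\varsigma_0\beta\phi_n .
\]
By Lemma \ref{fibre}(i), $|g|_r=L$ and $\|S_Ng-g\|^2=L^2(\pi N)^{-2r}$. So the average risk of $\hat g_N$ is the stated value. With $\overline\varepsilon=\overline Y-g$, its error is
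\[
\ell_{\overline\varepsilon}+\sum_{k<N}\big((1-b_k)y_k(\overline\varepsilon)-b_ky_k(g)\big)\chi_k-\varsigma_0\beta\phi_n .
\]
Since $1-b_k=b_k\tau_k^2$, this error is uncorrelated with every $y_l(\overline Y)$.

A linear estimator with finite maximal risk must reproduce affine functions. Its difference from $\hat g_N$ is then a linear function of the $y_l(\overline Y)$, and is orthogonal to the error above. Its average risk is thus at least that of $\hat g_N$. $\Box$

\subsection{Proof of Theorem \ref{main} and Corollary \ref{phases}.}

\textbf{The cut-off and the upper bound.} We have $\Psi(N/n)/N=\int_0^n(1-v(k/N,N/n))\,d_k^2\,dk$, where $k$ is now real. By Lemma \ref{fibre}, $\Lambda$ is convex in $\lambda=N^{-2r}$ and
\begin{equation}\label{foc}
\lambda\,\partial_\lambda\Lambda=\frac{L^2}{(\pi N)^{2r}}-\frac{\overline\alpha}{mN}\Phi(N/n).
\end{equation}
Since $\Phi\asymp1$, this gives the order of $N^*$ and the criterion for $N^*=n$. Propositions \ref{bias} and \ref{variance} give the upper bound.

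For the lower bound, let $N=N^*$ and $\nu=N/n$. For large $m$, the value of \eqref{foc} is a number $\beta^2\ge0$, which vanishes unless $N=n$.

\textbf{The prior.} Fix $0<\eta<1/2$. In the rest of this proof we set $b_k=1$, $\tau_k=v_k=q_k=0$ and $\chi_k=0$ for $k>(1-\eta)N$, and call $S$ the resulting operator. By Lemma \ref{fibre}, $b_k\lesssim(k/N)^\rho$ for all $k$. Also $\|\chi_k\|\le c_\eta$, because $|\gamma|^2\lesssim1/(1-b)$ and $b$ stays away from $1$ for $x\le1-\eta$. The proof of Proposition \ref{variance} applies to $S$ and gives
\begin{equation}\label{truncvar}
\E\|S\varepsilon\|^2=\overline R-\overline\alpha\Psi(\nu)/N+O(\eta/N)+o(1/N).
\end{equation}

Let $\tilde C=C+M\Pi$ and $\tau=\diag(\tau_k)$. Take $\theta\sim\mathcal N(0,\tau\tilde C\tau)$, an affine function $\ell$ with independent $\mathcal N(0,A^2)$ end values, and a uniform sign $\varsigma$, all independent. Put
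\[
g_0=\ell+m^{-1/2}\sum_kd_k\theta_k\chi_k,\qquad g=g_0+\varsigma\beta\phi_n .
\]
Then $|g|_r^2=(\pi N)^{2r}(Q/m+\beta^2)$, where $Q=\sum_kd_k^2b_k^2\|\chi_k\|^2\theta_k^2$. So $g\in\Theta(L)$ on the event $\Omega=\{Q\le\overline\alpha\Phi(\nu)/N\}$. As in the proof of Proposition \ref{variance},
\begin{equation}\label{EQ}
\E Q=\sum_kd_k^2q_k\tilde C_{kk}=\frac{\overline\alpha}N\int_0^{1-\eta}qw\,dx+o(1/N).
\end{equation}
By Lemma \ref{fibre}(iii), $\eta^2\lesssim\int_{1-\eta}^1qw\,dx\lesssim\eta$. Moreover $\sqrt Q$ is a Lipschitz function of a standard normal vector, with squared constant $\lesssim\max_kd_k^2q_k\lesssim N^{-\rho}$. Gaussian concentration gives, for large $N$,
\begin{equation}\label{conc}
\Prob(\Omega^c)\le\exp(-c'_\eta N^{\rho-1}),\qquad c'_\eta>0 .
\end{equation}
The sign $\varsigma$ is independent of the data, $g_0$ and $\Omega$. Conditioning the prior on $\Omega$ and using Lemma \ref{gauss} of the Appendix, we obtain
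\begin{equation}\label{lb}
\Rk(L)\ge\beta^2+\big(1-4\sqrt{\Prob(\Omega^c)}\big)\,\E\|g_0-\E(g_0\mid\overline Y)\|^2 .
\end{equation}

\textbf{The Bayes risk.} We may write $\overline Y=g+m^{-1/2}\varepsilon$ on the grid. The data are equivalent to $\overline Y(0)$, $\overline Y(1)$ and $Z=\theta+\xi$. Also $S\overline Y-g_0=m^{-1/2}U$, where
\[
U=\ell_\varepsilon+\sum_kd_kX_k\chi_k,\qquad X_k=(1-b_k)\xi_k-b_k\theta_k .
\]
By Lemma \ref{cov}(iii), and since $b_k\to0$ for $k\le k_0$,
\begin{equation}\label{covZ}
\Cov(Z)=\tau\tilde C\tau+\tilde C-M\Pi\succeq\tfrac14\alpha_0\,\diag(1/b_k)
\end{equation}
for large $N$. Let $A\to\infty$ with $m,n$ fixed. Then $(\overline Y(0),\overline Y(1))/A$ tends to a standard normal pair independent of $(U,Z)$. The expectation in \eqref{lb} therefore tends to
\begin{equation}\label{bayes}
\frac1m\Big(\E\|S\varepsilon\|^2+\E Q-\E\|\E(U\mid Z)\|^2\Big).
\end{equation}

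We show that the last term in brackets is $o(1/N)$. By \eqref{covZ}, a centered variable $X$ that is jointly Gaussian with $Z$ satisfies
\[
\E\big(\E(X\mid Z)^2\big)\lesssim\sum_lb_l\Cov(X,Z_l)^2 .
\]
For $X=\varepsilon(0)$ or $\varepsilon(1)$, this is $O(N^{-\rho})$ by Lemma \ref{cov}(ii). For $X_k$ we have
\begin{align*}
\sqrt{b_l}\,\Cov(X_k,Z_l)={}&\sqrt{1-b_k}\,\Big(\sqrt{b_l(1-b_k)}-\sqrt{b_k(1-b_l)}\Big)C_{kl}\\
&-M(1-b_k)\sqrt{b_k}\,1_{\{l=k\le k_0\}} .
\end{align*}
The square of the large bracket is at most $|b_k-b_l|$. Since the $\chi_k$ are orthogonal,
\[
\E\|\E(U\mid Z)\|^2\le c''_\eta\Big(N^{-\rho}+\sum_{k<N}k^{-2}\sum_lC_{kl}^2|b_k-b_l|\Big).
\]
Fix $\delta>0$. Using $l^\rho\le k^\rho(1+l^2/k^2)$ and Lemma \ref{cov}, the inner sum is $\lesssim(k/N)^\rho$. So the indices $k\le\delta N$ contribute $O(\delta^{\rho-1}/N)$. By Lemma \ref{cov}(i), the other indices contribute
\[
\lesssim(\delta N)^{-2}\Big(1+\sum_{j\ne0}j^{-2}\sum_{\delta N<k<N}|b_k-b_{k+j}|\Big),
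\]
where $1\le k+j<n$. The last sum over $k$ is at most $N$. For fixed $j$ it is $o(N)$, because $b(x,\nu)$ is uniformly continuous for $\delta/2\le x\le1-\eta$ and the truncation creates only one jump. By dominated convergence this contribution is $o(1/N)$. As $\delta$ is arbitrary, the claim follows.

\textbf{Conclusion.} Combining \eqref{truncvar}--\eqref{lb} and \eqref{bayes} gives
\[
\Rk(L)\ge\beta^2+\frac{\overline R}m+\frac{\overline\alpha(\Phi(\nu)-\Psi(\nu))-O(\eta)-o(1)}{mN}
=\frac{\overline R}m+\Lambda(N)-\frac{O(\eta)+o(1)}{mN}.
\]
Letting $\eta\to0$ proves the theorem and Corollary \ref{phases}(i). In part (ii), $N^*/n\to0$, so $\Psi(N/n)$ may be replaced in \eqref{crit} by
\[
\Psi(0)=\int_0^\infty\frac{1-(1-x^r)_+^2}{\pi^2x^2}\,dx=\frac{2r^2}{\pi^2(r-1)(2r-1)} .
\]
Minimizing in $N$ gives the stated formula. $\Box$

\subsection{Proof of Theorem \ref{nugget}.}

Let $\nu$ be a minimizer and $N=\nu n$. By \eqref{envelope}, the criterion is convex in $\nu^{-2r}$, and its derivative with respect to $\log\nu^{-2r}$ is
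\[
L^2(\pi\kappa\nu)^{-2r}-\sigma^2\nu\int_0^1q(x,\nu)\,dx .
\]
This proves the last assertion. At the minimizer the derivative is a number $\beta^2\ge0$, which vanishes unless $\nu=1$.

For the upper bound, apply \eqref{identity} to the total error $h$ of one unit. We have $\E\|h\|_n^2\to\overline R+\sigma^2$ and $\E y_k(h)^2\ge\sigma^2/n$. The cross term is $o(1)$ in expectation, since $\sum u_k^2\lesssim1/N$ and $\E\sum y_k(h)^2\lesssim1$. As $v_k\le1$, we get
\[
\E\|S_Nh\|^2\le\overline R+\sigma^2\nu\int_0^1v\,dx+o(1).
\]
Proposition \ref{bias} completes the upper bound.

For the lower bound, choose an orthonormal basis $(h_j)$ of the reproducing kernel Hilbert space with $|h_j|_r<\infty$. Then $\sum_j\|h_j\|^2=\overline R$. Fix $J$, $A$ and $\eta$. Put $g=m^{-1/2}(g_1+g_2+\varsigma\beta\phi_n)$, where
\[
g_1=\sum_{j\le J}\theta'_jh_j,\qquad g_2=\sum_{\eta N\le k\le(1-\eta)N}\theta_k\chi_k .
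\]
Here $\theta'_j\sim\mathcal N(0,A)$, $\theta_k\sim\mathcal N(0,\sigma^2\tau_k^2/n)$ and the uniform sign $\varsigma$ are independent. In probability,
\[
|g|_r^2\longrightarrow(\pi\kappa\nu)^{2r}\Big(\beta^2+\sigma^2\nu\int_\eta^{1-\eta}q\,dx\Big)<L^2 .
\]
Let $W_i=g_i-\E(g_i\mid\overline Y)$. As in \eqref{lb}, Lemma \ref{gauss} gives
\[
m\Rk(L)\ge\beta^2+(1-o(1))\,\E\|W_1+W_2\|^2 ;
\]
for $\Omega$ we take the event that $g\in\Theta(L)$ for both values of $\varsigma$. Now $W_1$ lies in a fixed finite-dimensional space, while $W_2$ contains only frequencies at least $\eta N$. Hence $\|W_1+W_2\|^2\ge(1-o(1))(\|W_1\|^2+\|W_2\|^2)$.

In law, $\varepsilon=\sum_{j\le J}\zeta'_jh_j+\varepsilon'$, with $\zeta'_j$ standard normal and all terms independent. Additional information can only lower a Bayes risk. Revealing $g_2$, $\varepsilon'$, the measurement errors and the sums $\theta'_j+\zeta'_j$ gives
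\[
\E\|W_1\|^2\ge\frac A{1+A}\sum_{j\le J}\|h_j\|^2 .
\]
Revealing $g_1$ and $\varepsilon$ leaves each $\theta_k$ observed with an independent error of variance $\sigma^2/n$. Since $(1-b)|\gamma|^2=v+q$,
\[
\E\|W_2\|^2\ge\frac{\sigma^2}n\sum_{\eta N\le k\le(1-\eta)N}(v_k+q_k)\longrightarrow\sigma^2\nu\int_\eta^{1-\eta}(v+q)\,dx .
\]
It remains to let $A\to\infty$ and $\eta\to0$, and to let $J$ exhaust the basis. $\Box$

\subsection{Proof of Theorem \ref{unknownR}.}

The statistic $\hat\alpha$ is independent of $\overline Y$ and its law does not depend on $g$. By \eqref{incr}, $\E\hat\alpha=\overline\alpha+O(1/n)$. By normality, $\Var\,\hat\alpha\le2(\E\hat\alpha)^2/(m-1)$. Thus $\hat\alpha\to\overline\alpha$ in $L^2$.

By \eqref{foc}, either $\hat N=n$ or $L^2(\pi\hat N)^{-2r}\le\hat\alpha\,\Phi(\hat N/n)/(m\hat N)$. In both cases $1/\hat N\lesssim(1+\hat\alpha)/N^*$. In particular $\hat N\to\infty$ in probability. By the definition of $\hat N$,
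\[
\Lambda(\hat N)-\Lambda(N^*)\lesssim\frac{|\hat\alpha-\overline\alpha|\,(1+\hat\alpha)}{mN^*}.
\]
Conditionally on $\hat\alpha$, Propositions \ref{bias} and \ref{variance} bound the risk by $\overline R/m+\Lambda(\hat N)+e(\hat N)/(m\hat N)$, where $e$ is bounded and tends to zero at infinity. Taking expectations and using Theorem \ref{main} proves the result. $\Box$

\subsection{Proof of Theorem \ref{unknownL}.}

We perturb the least favourable functions between the design points. This changes their norm but not the data. We then show that near the transition the estimator suited to the old norm is not good enough for the new one.

\textbf{The first pole of $F$.} Let $0<x<1$ and $0<\nu\le1$. The function $F$ is real and meromorphic, and maps the upper half-plane into itself. Such a function has the representation (Levin \cite{Lev}, Chapter VII)
\begin{equation}\label{herglotz}
F(z)=F(0)+\omega_0z+\sum_{i\ge1}\omega_i\Big(\frac1{z_i-z}-\frac1{z_i}\Big),\qquad\omega_0\ge0,\quad\omega_i>0 .
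\end{equation}
Here $z_1<z_2<\cdots$ are the zeros of $G$, which interlace the $a_p$, and $\omega_i=1/|G'(z_i)|$. By \eqref{G1} and scaling, $\nu^{-2r}<z_1<a_{-1}$. For $a_{-1}<z\le2$ we have $G(z)\ge(z-1)^{-1}-O(1)$, so $z_2-1\gtrsim1$.

Let $H(z)=(1-z)F(z)/z$, and define
\[
P=\frac{\omega_1}{(z_1-b)^2},\qquad j(x,\nu)=\frac{b(1-b)P}{z_1-1},\qquad D(x,\nu)=\frac{F'(b)^2}{-H''(b)} .
\]
We compare $F'(b)$ term by term with $F'(a_0)=1$. This gives
\begin{equation}\label{Pbounds}
P\le F'(b)\le P+O(1),\qquad\frac{z_1-b}{z_1-a_0}\le P^{-1/2}.
\end{equation}
From \eqref{herglotz},
\[
-H''(b)=\frac{2|F(0)|}{b^3}+\sum_{i\ge1}\frac{2\omega_i(z_i-1)}{z_i(z_i-b)^3},\qquad\frac1{|F(0)|}=\sum_p\frac1{a_p}\lesssim x^{-2r}.
\]
Keeping only the first term of $-H''(b)$ gives
\begin{equation}\label{D1}
D\lesssim(1+P)^2x^r .
\end{equation}
Suppose next that $P>1$. By \eqref{Pbounds}, $z_1\le(1-P^{-1/2})^{-1}$. By \eqref{herglotz} and \eqref{Pbounds},
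\[
b(1-b)F'(b)=F(b)-F(a_0)\ge P(z_1-b)\frac{b-a_0}{z_1-a_0}\ge P(z_1-b)(1-P^{-1/2}).
\]
Keeping only the term $i=1$ of $-H''(b)$, we obtain
\[
\frac Dj\le\frac{F'(b)^2}{2P^2}\,\frac{z_1(z_1-b)}{b(1-b)}\le\frac12\Big(\frac{F'(b)}P\Big)^3(1-P^{-1/2})^{-2}.
\]
This is at most $1$ once $P$ exceeds a constant depending only on $r$. Together with \eqref{D1}, it shows that, uniformly in $x$ and $\nu$,
\begin{equation}\label{Dj}
D\le j+O(x^r).
\end{equation}

Now take $\nu=1$ and $x=1-\epsilon$ with $\epsilon$ small. Then $1-a_0\asymp a_{-1}-1\asymp\epsilon$. On $[1,z_1]$ we have $-G'\ge(a_{-1}-1)^{-2}$, so \eqref{G1} gives $z_1-1\lesssim\epsilon^2$. It follows that $\omega_1\gtrsim\epsilon^2$ and $P\gtrsim1$, and hence $P/F'(b)\gtrsim1$. Since $q\gtrsim\epsilon$,
\begin{equation}\label{diverge}
j(1-\epsilon,1)=\frac P{F'(b)}\,\frac q{z_1-1}\gtrsim\frac1\epsilon .
\end{equation}

In setting (a), let $w=w(x,\nu)$. In setting (b), let $w$ be the constant $\nu$. Put $J=\int_0^1jw\,dx$. The function $j$ is continuous, so \eqref{diverge} and Fatou's lemma give $J\to\infty$ as $\nu\uparrow1$. By \eqref{Dj}, there is $\nu_1<1$ such that
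\begin{equation}\label{key}
\int_0^1Dw\,dx<2J\qquad\text{for }\nu_1<\nu<1 .
\end{equation}
These integrals are finite. Indeed $z_1>\nu^{-2r}$, so \eqref{Pbounds} shows that $P$ is bounded when $\nu$ stays away from $1$. In that case $D$, $j$ and $j/(z_1-1)$ are all $O(x^r)$.

\textbf{The minimax risk at nearby radii.} Fix $\nu\in\,]\nu_1,1[$ and put $N=\nu n$. Call normalized risk the quantity $mN(\text{risk}-\frac1{2m})$ in setting (a), and $m\cdot\text{risk}$ in setting (b). For $\mu\ge\nu^{2r}$ put
\[
V(\mu)=\int_0^{1/\nu}\Big(v\big(x\mu^{1/(2r)},\nu\mu^{-1/(2r)}\big)-\iota\Big)w\,dx,
\]
with $\iota=1$ in setting (a) and $\iota=0$ in setting (b). This corresponds to the cut-off $N\mu^{-1/(2r)}$. By Theorems \ref{main} and \ref{nugget}, the normalized minimax risk tends to
\[
\mathcal M(B)=\min_{\mu\ge\nu^{2r}}\{\mu B+V(\mu)\},
\]
where $B=L^2\pi^{-2r}(\kappa\nu)^{1-2r}$ in setting (a) and $B=L^2(\pi\kappa\nu)^{-2r}$ in setting (b).

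For $x<1$ and $\mu$ near $1$, the value of $v$ in the integrand is $\max_z(z^{-1}-\mu)F(z)$. By implicit differentiation, its first two derivatives at $\mu=1$ are $-q$ and $D$. The first derivative is continuous in $\mu$ by Lemma \ref{fibre}. By \eqref{D1} it is Lipschitz near $\mu=1$, with constant $O(x^r)$. Dominated convergence gives
\[
V'(1)=-\int_0^1qw\,dx,\qquad V''(1)=\int_0^1Dw\,dx>0 .
\]
Choose $L$ so that $B=\int_0^1qw\,dx$. Then $\mathcal M(B)=B+V(1)$. This $L$ is a continuous function of $\nu$, strictly increasing since $V''(1)>0$, and it tends to $L_c$ as $\nu\uparrow1$. Its values therefore fill an interval $]L_1,L_c[$.

Let $J_1=\int_0^1jw/(z_1-1)\,dx$. For small $\delta\ne0$, let $L'$ be the radius corresponding to
\[
B'=B+2\delta J+\delta^2(J+J_1).
\]
Every $L'\ne L$ close to $L$ has this form. Taking $\mu=1-\delta$ and using \eqref{key}, we get for small $\delta\ne0$
\begin{equation}\label{gap}
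\mathcal M(B')-\mathcal M(B)\le B'-B-\delta^2\big(2J-\tfrac12V''(1)\big)+o(\delta^2)<B'-B-\delta^2J .
\end{equation}

\textbf{Two priors with the same data.} Put $e_p=\sqrt{\omega_1}/(z_1-a_p)$. From $G(z_1)=0$ and partial fractions,
\[
\sum_pe_p=0,\quad|e|=1,\quad\sum_pa_pe_p^2=z_1,\quad\sum_p\gamma_pe_p=\sqrt P,\quad\sum_pa_p\gamma_pe_p=b\sqrt P .
\]
Let $\gamma'=\gamma+\delta b\sqrt P\,e/(z_1-1)$, and define $\chi'_k$ from $\gamma'$ as $\chi_k$ was defined from $\gamma$. Then $\chi'_k=\chi_k$ on the grid. With $\tau^2=(1-b)/b$,
\begin{equation}\label{rough}
\tau^2\sum_pa_p\gamma_p^2=q,\qquad\tau^2\sum_pa_p(\gamma'_p)^2=q+2\delta j+\delta^2\Big(j+\frac j{z_1-1}\Big).
\end{equation}

Let $\sigma_k^2=d_k^2/m$ in setting (a), and $\sigma_k^2=1/(mn)$ in setting (b). For small $\eta>0$, take independent $\theta_k\sim\mathcal N(0,(1-\eta)\sigma_k^2\tau_k^2)$, and put
\[
g=\ell+\sum_{k<N}\theta_k\chi_k,\qquad\tilde g=\ell+\sum_{k<N}\theta_k\chi'_k .
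\]
In setting (b), $\ell=0$. In setting (a), $\ell$ has independent $\mathcal N(0,A^2)$ end values and we let $A\to\infty$. Its contribution to the Bayes risk is then $1/(3m)$, and $\frac13+\sum_{k<n}d_k^2=\frac12-\frac1{6n^2}$.

The functions $g$ and $\tilde g$ produce the same data. The two expressions in \eqref{rough} integrate against $w$ to $B$ and $B'$. Hence, as in \eqref{conc}, the event $\Omega=\{g\in\Theta(L),\ \tilde g\in\Theta(L')\}$ fails with probability $o(N^{-2})$.

For $0<\vartheta<1$ let $g_\vartheta=(1-\vartheta)g+\vartheta\tilde g$. Any estimator satisfies
\[
(1-\vartheta)\|\hat g-g\|^2+\vartheta\|\hat g-\tilde g\|^2=\|\hat g-g_\vartheta\|^2+\vartheta(1-\vartheta)\|g-\tilde g\|^2 .
\]
Multiply by $1_\Omega$ and take expectations. On the right, apply Lemma \ref{gauss} to the first term and the Cauchy--Schwarz inequality to the second, to remove $1_\Omega$. The coordinates $\theta_k$ are independent under the posterior. Coordinate $k$ then contributes $\sigma_k^2$ times
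\begin{align*}
&(1-b)|\gamma+\vartheta(\gamma'-\gamma)|^2+\vartheta(1-\vartheta)\tau^2|\gamma'-\gamma|^2+O(\eta x^r)\\
&\qquad=v+q+\vartheta\Big(2\delta j+\frac{\delta^2j}{z_1-1}\Big)+O\big((\vartheta^2+\eta)x^r\big),
\end{align*}
where the constants may depend on $\nu$.

Pass to the limit in the Riemann sums, and then let $\eta\to0$. Consider the combination, with weights $1-\vartheta$ and $\vartheta$, of the normalized maximal risks of $\hat g$ over $\Theta(L)$ and $\Theta(L')$. Uniformly in $\hat g$, its lower limit is at least
\[
\mathcal M(B)+\vartheta\,(B'-B-\delta^2J)-O(\vartheta^2).
\]
By \eqref{gap}, for small $\vartheta$ this is strictly larger than $(1-\vartheta)\mathcal M(B)+\vartheta\mathcal M(B')$. This proves the theorem. $\Box$

\section{Appendix}

\begin{lemma}\label{gauss}
Let $(g,Y)$ be jointly Gaussian, with $g$ taking values in a finite-dimensional subspace of $L^2[0,1]$, and let $\mathcal B=\E\|g-\E(g\mid Y)\|^2$. For every event $\Omega$ and every estimator $\hat g(Y)$,
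\[
\E\big(\|\hat g-g\|^21_\Omega\big)\ge\big(1-4\sqrt{\Prob(\Omega^c)}\big)\,\mathcal B .
\]
\end{lemma}

\noindent\textbf{Proof.} The centered Gaussian vector $W=g-\E(g\mid Y)$ is independent of $Y$, and $\E\|W\|^4\le3\mathcal B^2$. Let $p=\Prob(\Omega^c\mid Y)$. If $p\le1/2$, the Cauchy--Schwarz inequality gives
\begin{align*}
\inf_a\E\big(\|a-W\|^21_\Omega\mid Y\big)&=\mathcal B-\E\big(\|W\|^21_{\Omega^c}\mid Y\big)-\frac{\|\E(W1_{\Omega^c}\mid Y)\|^2}{1-p}\\
&\ge(1-\sqrt{3p}-2p)\,\mathcal B\ge(1-4\sqrt p)\,\mathcal B .
\end{align*}
The final bound is trivial if $p>1/2$. We conclude by taking expectations and using Jensen's inequality. $\Box$

\begin{thebibliography}{99}
\bibitem{BBL} Benelmadani, D., Benhenni, K. and Louhichi, S. (2018). The reproducing kernel Hilbert space approach in nonparametric regression problems with correlated observations. arXiv:1809.03754.
\bibitem{BR} Benhenni, K. and Rachdi, M. (2007). Nonparametric estimation of average growth curve with general nonstationary error process. \emph{Comm. Statist. Theory Methods} 36, 1173--1186.
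\bibitem{BHH} Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.
\bibitem{CY} Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.
\bibitem{EP} Efromovich, S. Yu. and Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering. \emph{Automat. Remote Control} 45, 1434--1440.
\bibitem{Fer} Ferreira, E., N\'u\~nez-Ant\'on, V. and Rodr\'iguez-P\'oo, J. (1997). Kernel regression estimates of growth curves using nonstationary correlated errors. \emph{Statist. Probab. Lett.} 34, 413--423.
\bibitem{GL} Golubev, G. K. and Levit, B. Ya. (1996). On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.} 5, 1--31.
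\bibitem{HW} Hart, J. D. and Wehrly, T. E. (1986). Kernel regression estimation using repeated measurements data. \emph{J. Amer. Statist. Assoc.} 81, 1080--1088.
\bibitem{Lev} Levin, B. Ja. (1980). \emph{Distribution of Zeros of Entire Functions}, revised edition. American Mathematical Society.
\bibitem{Nus} Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. \emph{Ann. Statist.} 13, 984--997.
\bibitem{Pilz} Pilz, J. (1986). Minimax linear regression estimation with symmetric parameter restrictions. \emph{J. Statist. Plann. Inference} 13, 297--318.
\bibitem{Pin} Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission} 16, 120--133.
\bibitem{SY} Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 66--89.
\bibitem{Spe} Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. \emph{Ann. Statist.} 13, 970--983.
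\end{thebibliography}
\end{document}
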